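# Exact Reconstruction Conditions and a Sharp Gaussian Threshold for Regularized Modified Basis Pursuit with Aligned Active Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider exact recovery of a sparse vector of length $m$ by regularized modified Basis Pursuit (reg-mod-BP), which uses a support estimate $T$ and interval constraints on $T$. Lu and Vaswani proved recovery when the signs of the active constraints are aligned with a least-squares dual vector. Their conditions require more than $|T|$ measurements. We give a deterministic condition that contains theirs and in which only the active constraints of small margin enter the restricted isometry order. For Gaussian matrices we then find the sharp threshold for recovering all aligned signals with at most $u$ missed entries and with $T$ inside a fixed set of size $K$. Here $u\to\infty$, while $u\log(em/u)$ and the number of inactive constraints are $o(K)$. The threshold is $o(K)$. When the inactive constraints are few enough and $K=o(u^{5/2}\log(m/u))$, it is asymptotic to $(6K^2u\log(m/u)/\pi^2)^{1/3}$.

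**Index Terms**—Compressive sensing, partially known support, restricted isometry, phase transition

## I. INTRODUCTION

This paper concerns the recovery of a sparse vector from $n$ linear measurements when an imperfect support estimate $T$ is given, together with estimates of the entries on $T$. Such information arises in recursive reconstruction, where the previous frame supplies both.

Modified-CS (modCS) [3] uses only $T$ and minimizes the $\ell_1$ norm outside it. Its guarantees, and those of weighted $\ell_1$ minimization, were refined in [4]–[7]. Lu and Vaswani [1] added interval constraints on $T$, obtaining reg-mod-BP. They proved exact recovery under a sign condition on the active constraints, which we call *alignment*, and a restricted isometry condition. Their journal version [2], the closest work to ours, needs alignment only on a subset of the active constraints. Both theorems require $n>|T|$, however many constraints are active. Phase transitions for box-constrained recovery are also known [8], [9], for signals chosen independently of the matrix.

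We show that aligned constraints are worth much more than [1], [2] indicate.

- Theorem 1 is a deterministic condition that contains the exact reconstruction theorems of [1], [2]. It can hold with $n$ far below $|T|$, and it allows wrong signs.
- Theorem 2 applies it to subgaussian matrices whose entries have a bounded density. Up to logarithms, the resulting bound on $n$ grows like the two-thirds power of the size of a fixed set containing $T$.
- Theorem 3 treats Gaussian matrices in a sublinear regime. It gives the threshold for uniform recovery of aligned signals, with its exact constant and a converse.

Sec. II sets up the problem, and Sec. III gives the deterministic condition. Sec. IV treats random matrices, and Sec. V compares the results with earlier ones. Proofs are in the Appendix.

## II. REGULARIZED MODIFIED BASIS PURSUIT

Let $A$ be a real $n\times m$ matrix and $y=Ax$. A prime denotes transposition, $A_S$ is the submatrix with columns in $S$, and $\|\cdot\|$ is the Euclidean or spectral norm. Logarithms are natural. Given $T$, an estimate $\mu_T$ and $\rho>0$, reg-mod-BP solves

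$$\min_\beta\|\beta_{T^c}\|_1\quad\text{s.t.}\quad y=A\beta,\quad\|\beta_T-\mu_T\|_\infty\le\rho.\tag{1}$$

ModCS omits the last constraint. An *instance* is a tuple $(x,T,\mu_T,\rho)$ with $\|x_T-\mu_T\|_\infty\le\rho$ and $\Delta\triangleq\mathrm{supp}(x)\setminus T\ne\emptyset$. It is *recovered* if $x$ is the unique minimizer of (1). Put $R\triangleq(T\cup\Delta)^c$, and let

$$T_{in}\triangleq\{i\in T:|x_i-\mu_i|<\rho\},\qquad\sigma_i\triangleq\mathrm{sgn}(x_i-\mu_i)\quad(i\in T\setminus T_{in}).$$

A *base set* is a set $T_b$ with $T_{in}\subseteq T_b\subseteq T$ for which $A_{T_b\cup\Delta}$ has full column rank. Put $T_g\triangleq T\setminus T_b$. Let $P(Q)$ be the orthogonal projector onto the range of $A_Q$, let $M(Q)\triangleq I-P(Q)$, and write $M=M(T_b)$. Define

$$w_0\triangleq MA_\Delta(A_\Delta'MA_\Delta)^{-1}\mathrm{sgn}(x_\Delta),\qquad\lambda_i\triangleq\sigma_iA_i'w_0\quad(i\in T_g).\tag{2}$$

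We call $\lambda_i$ the *margin* of constraint $i$. The instance is *aligned* for $T_b$ if all margins are positive. With $T_b=T_{in}$, this is exactly condition 1) of [1, Theorem 1]. Larger base sets are the "bad sets" of [2].

## III. EXACT RECONSTRUCTION

The idea of this section is that a constraint with a large margin acts like an $\ell_1$ penalty on its coordinate. Only the constraints with small margins need to be counted as free coordinates.

Let $k=|T|$, $u=|\Delta|$ and $k_b=|T_b|$. As in [10], $\delta_r$ is the maximum of $\|A_S'A_S-I\|$ over $|S|\le r$. Likewise, $\theta_{r,r'}\le\delta_{r+r'}$ is the maximum of $\|A_S'A_{S'}\|$ over disjoint sets of sizes at most $r$ and $r'$. Following [3], put

$$a_\kappa(r,r')\triangleq\frac{\theta_{r',r}+\theta_{r',\kappa}\theta_{r,\kappa}/(1-\delta_\kappa)}{1-\delta_r-\theta_{r,\kappa}^2/(1-\delta_\kappa)}.\tag{3}$$

We say that this quantity is *defined* if $\delta_\kappa<1$ and the denominator is positive. The theorems of [1], [2] state that an aligned instance is recovered if

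$$\delta_{k+u}<1,\qquad\delta_{2u}+\delta_k+\theta_{k,2u}^2<1,\qquad a_{k_b}(u,u)+a_k(2u,u)<1.\tag{4}$$

**Theorem 1 (Exact Reconstruction from Margins):** Take any instance and any base set. Let $\epsilon>0$, and let $s\ge u$ and

$$\kappa\ge k_b+|\{i\in T_g:\lambda_i<\epsilon\}|$$

be integers for which $a\triangleq a_\kappa(u+s,s)$ is defined. Put

$$\alpha\triangleq a_{k_b}(u,u),\qquad b\triangleq\frac{(1+a)\theta_{\kappa,u+s}}{1-\delta_\kappa},\qquad\nu\triangleq\Big(\sum_{i:\lambda_i<0}\lambda_i^2\Big)^{1/2}.$$

The instance is recovered if

$$\alpha+\epsilon\le1\qquad\text{and}\qquad a\,(\alpha\sqrt u-1+\epsilon)_++b\,\nu<\epsilon\sqrt s.\tag{5}$$

The size $k$ does not appear in (5). Alignment is not assumed either, and it simply makes $\nu=0$. Even the crudest choice, $\kappa=k$, $s=u$ and $\epsilon=1-\alpha$, improves on (4).

**Corollary 1:** An aligned instance is recovered if $a_k(2u,u)$ is defined and

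$$a_{k_b}(u,u)+(1-u^{-1/2})\,a_{k_b}(u,u)\,a_k(2u,u)<1.\tag{6}$$

The second inequality of (4) makes $a_k(2u,u)$ defined, and the third implies (6). Thus Theorem 1 contains both earlier theorems. The larger gain comes from taking $\kappa\ll k$.

Some information on the margins is necessary for this gain. To see why, let $f_0,\dots,f_k\in\mathbb R^k$ be the unit vertices of a regular simplex centered at the origin. In $\mathbb R^u\oplus\mathbb R^k$, take $R=\{j\}$ and

$$A_\Delta=\begin{bmatrix}I\\0\end{bmatrix},\qquad A_j=\begin{bmatrix}\frac2u\mathbf 1\\f_0\end{bmatrix},\qquad A_i=\begin{bmatrix}-\frac1{2ku}\mathbf 1\\f_i\end{bmatrix}\quad(i\in T=\{1,\dots,k\}).$$

Then $\delta_r\le r/k+O(u^{-1/2})$ for $r\le k$. An instance with $x_\Delta>0$, $T_b=T_{in}=\emptyset$ and all $\sigma_i=-1$ is aligned, with margins $1/(2k)$. Yet $h_T=\mathbf 1$, $h_j=1$, $h_\Delta=-\frac3{2u}\mathbf 1$ is a feasible direction that lowers the cost. So alignment and small isometry constants of order $o(k)$ do not by themselves imply recovery.

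## IV. MEASUREMENT BOUNDS

For random matrices, few margins are small. We use this to bound the number of measurements.

Fix $U\subseteq\{1,\dots,m\}$ of size $K$ before drawing $A$, and consider all instances with $T\subseteq U$. The instances may depend on $A$. Taking $U=\{1,\dots,m\}$ gives guarantees that, like (4), hold for all support estimates at once. In this section $u\le m$ and $k_b\le K$ are upper bounds on $|\Delta|$ and $|T_b|$.

**Theorem 2 (Subgaussian Matrices):** Let $m\ge2$. Let $\sqrt nA$ have i.i.d. subgaussian entries with mean zero, variance one and a bounded density. Let $k_v\ge0$ be an integer and $\bar u=u+k_v$. There is a constant $C$, depending only on the entry distribution, such that if

$$n\ge C(\log m)^2\big(\bar u+K^{2/3}\bar u^{1/3}+\sqrt{Kk_b}\big),\tag{7}$$

then the following holds with probability at least $1-2/m$. Every instance with $T\subseteq U$ and $|\Delta|\le u$ is recovered, provided that for some base set with $|T_b|\le k_b$ at most $k_v$ margins are nonpositive.

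For Gaussian matrices and aligned instances, we can find the threshold exactly. Let $\mathcal R$ be the event that (1) recovers every instance with $T\subseteq U$ and $|\Delta|\le u$ that is aligned for some base set with $|T_b|\le k_b$. Put

$$L\triangleq u\log\frac{em}u,\qquad H\triangleq k_b\log\frac{eK}{k_b},\qquad\Theta(n)\triangleq\sqrt{\frac{2L}n}+\frac Hn,$$

with $H=0$ if $k_b=0$. Let $n_*$ be the unique positive solution of

$$\Theta(n_*)=\frac1{\sqrt u}+\frac{\pi n_*}{\sqrt3\,K}.\tag{8}$$

**Theorem 3 (Sharp Gaussian Threshold):** Let $A$ have i.i.d. $\mathcal N(0,1/n)$ entries. Consider a sequence of problems with $u\to\infty$ and $L+H=o(K)$. Then $L+H=o(n_*)$ and $n_*=o(K)$. For every fixed $\eta\in(0,1)$:

1) If $n\ge(1+\eta)n_*$, then $\mathbb P(\mathcal R)\to1$.

2) If $n\le(1-\eta)n_*$ and $L+H=o(n)$, then $\mathbb P(\mathcal R)\to0$. The failing instance can be taken with $T_b=T_{in}$, and with $T=U$ when $K\le m/2$.

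The side condition in part 2) holds whenever $n/n_*$ is bounded away from zero. Comparing the terms of (8) gives

$$n_*\asymp\min\big\{K^{2/3}L^{1/3}+\sqrt{KH},\ \ uL+\sqrt u\,H\big\}.$$

If also $K=o(u^{3/2}L)$ and $H=o(K^{1/3}L^{2/3})$, the terms $1/\sqrt u$ and $H/n_*$ in (8) are negligible, and

$$n_*\sim\Big(\frac6{\pi^2}\,K^2\,u\log\frac mu\Big)^{1/3}.\tag{9}$$

In particular, the term $K^{2/3}\bar u^{1/3}$ in (7) is optimal up to logarithmic factors in this range.

## V. COMPARISONS

### A. Earlier Reconstruction Conditions

Condition (4) forces $n\ge k+u$. Any guarantee for modCS forces $n\ge k$, since $A_T$ must be injective. Similarly, a unique weighted $\ell_1$ minimizer has at most $n$ nonzero entries. No sharpening of the constants in [3]–[7] can remove these barriers.

For example, take $U=\{1,\dots,m\}$ and $u=k_b=\lfloor\sqrt m\rfloor$. For signals that are nonzero on a set $T$ of size $m/10$, all these guarantees need $n\ge m/10$. By (9), the Gaussian threshold for recovering all aligned instances, with $T$ of any size, is

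$$n_*\sim(3/\pi^2)^{1/3}\,m^{5/6}(\log m)^{1/3}.$$

### B. The Role of Alignment

Alignment is a strong assumption, as [1] acknowledges. Theorem 2 relaxes it by allowing $k_v$ arbitrary wrong signs. For Gaussian matrices, however, a sublinear bound is impossible when the active constraints are chosen independently of $A$. By the orthant phase transition in [8], uniqueness then needs about half as many measurements as there are active constraints, even if all other entries are known.

## VI. CONCLUSIONS

We obtained a reconstruction condition for reg-mod-BP that contains those of [1], [2] and charges only the active constraints of small margin to the isometry order. Under the sign hypothesis of those papers, and in the regime of Theorem 3, the Gaussian threshold for uniform recovery is the root of (8) and is sublinear in $K$. We have not determined whether its constant is the same for other random ensembles.

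## VII. APPENDIX

### A. Key Lemmas

We use the following published facts. In the first three, $G$ is an $N\times d$ matrix, $\xi\in\mathbb R^N$ and $\zeta\in\mathbb R^d$, and all their entries are independent standard normal variables.

- **(F1)** [11, Ch. 9] Each of the events $\|G\|>\sqrt N+\sqrt d+\tau$ and, for $N\ge d$, $\sigma_{\min}(G)<\sqrt N-\sqrt d-\tau$ has probability at most $e^{-\tau^2/2}$.
- **(F2)** (Gordon's escape theorem [12], [11, Ch. 9]) Let $\mathcal C$ be a set of unit vectors with $\mathbb E\sup_{h\in\mathcal C}h'\xi\le\omega<\sqrt{d-1}$. Then $\ker G'$ meets $\mathcal C$ with probability at most $\exp(-(\sqrt{d-1}-\omega)^2/2)$.
- **(F3)** (Gordon's min-max theorem, in the form of [13]) Let $z$ and $p$ range over compact sets, and let $\Gamma$ be continuous. Put $\Phi=\min_z\max_p[p'Gz+\Gamma(z,p)]$ and $\Phi_0=\min_z\max_p[\|z\|\xi'p+\|p\|\zeta'z+\Gamma(z,p)]$. Then $\mathbb P(\Phi<c)\le2\mathbb P(\Phi_0\le c)$ for all $c$. Letting $c\downarrow0$ gives $\mathbb P(\Phi\le0)\le2\mathbb P(\Phi_0\le0)$.
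- **(F4)** [11, Ch. 9] For $A$ as in Theorem 2 and $\delta\in(0,1)$, we have $\delta_r\le\delta$ with probability at least $1-\varepsilon$ if $n\ge C_0\delta^{-2}(r\log(em/r)+\log(2/\varepsilon))$.
- **(F5)** [14] If independent variables $X_i$ have densities at most $B$ and $\sum c_i^2=1$, then $\sum c_iX_i$ has density at most $\sqrt2B$.

Lemma 1 is a quantitative form of the optimality lemma of [1]. Combining an inexact dual vector with isometry estimates is a known device; see [15].

**Lemma 1:** Let $A_{T_b}'w=0$ and $A_\Delta'w=\mathrm{sgn}(x_\Delta)$. If $x+h$ is feasible for (1) and costs no more than $x$, then

$$\sum_{i\in T_g}\sigma_i(A_i'w)|h_i|+\sum_{j\in R}(1-|A_j'w|)|h_j|\le0.\tag{10}$$

If all the coefficients in (10) are positive, the instance is recovered.

**Lemma 2:** Suppose that $\|v_S\|\le Z$ whenever $|S|\le\ell$, and that $t\sqrt\ell\ge Z$. Then the vector $\tilde v=(|v|-t)_+$ has fewer than $\ell$ nonzero entries, and $\|\tilde v\|\le(Z-t)_+$.

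**Lemma 3:** In the setting of Theorem 3, let $L+H=o(n)$, $\Theta=\Theta(n)$ and $\ell=\lceil\Theta u\rceil$. With probability tending to one, the following hold uniformly over disjoint sets $T_b\subseteq U$, $\Delta$, $S$ of sizes at most $k_b$, $u$, $\ell$. The matrices $A_{T_b}'A_{T_b}$, $A_\Delta'A_\Delta$ and $A_\Delta'MA_\Delta$ are within $o(1)$ of the identity in norm, and

$$\|A_S'MA_\Delta\|\le(1+o(1))\Theta.\tag{11}$$

**Lemma 4:** Let $\mathcal B\subset\mathbb R^N$ be nonempty, open and convex. Fix $g\in\mathbb R^N$ and $\phi>0$. Suppose that $\mathbb E\,\mathrm{dist}^2(g+\phi\xi,\mathcal B)\le\phi^2\omega^2$ with $0\le\omega<\sqrt{d-1}$. Then $g+Gz\in\mathcal B$ for some $z$, except with probability at most $\exp(-(\sqrt{d-1}-\omega)^2/2)$.

**Lemma 5:** Let $d\to\infty$ and $d=o(N)$, and fix $\gamma>0$. Let $g\in\mathbb R^N$ be standard normal and independent of $G$, and let $v\in\mathbb R^d$ be a deterministic unit vector. With probability tending to one, there is $p\ge0$ such that

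$$G'p=v,\qquad\sum_i|g_i|p_i\le(1+\gamma)\frac{\pi d}{\sqrt3\,N}.$$

Lemma 4 adapts the distance bound for Gaussian widths in [16]. Lemma 5 analyzes a random linear program by Gordon's theorem, as is done in [17]. Geometrically, both are used to measure a cell of a random hyperplane tessellation. Such cells have been studied as perceptron version spaces [18] and through their hyperplanes of smallest margin [19].

### B. Proofs of Lemmas 1 and 2

For Lemma 1, feasibility gives $Ah=0$ and $h_i=-\sigma_i|h_i|$ on $T_g$. The cost inequality gives $\mathrm{sgn}(x_\Delta)'h_\Delta\le-\|h_R\|_1$. Expanding $w'Ah=0$, we obtain

$$\sum_{T_g}\sigma_i(A_i'w)|h_i|=\mathrm{sgn}(x_\Delta)'h_\Delta+\sum_R(A_j'w)h_j\le-\sum_R(1-|A_j'w|)|h_j|.$$

This is (10). If the coefficients are positive, then $h$ is supported on $T_b\cup\Delta$, and full column rank gives $h=0$.

For Lemma 2, any $\ell$ entries of magnitude above $t$ would have norm above $Z$. So $\tilde v$ has fewer than $\ell$ nonzero entries. If $\tilde v\ne0$, then

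$$Z^2\ge\sum_{\tilde v_j>0}(\tilde v_j+t)^2\ge\|\tilde v\|^2+2t\|\tilde v\|_1+t^2\ge(\|\tilde v\|+t)^2.\qquad\blacksquare$$

### C. Proof of Theorem 1

Let $Q,S,S'$ be disjoint, of sizes at most $q,r,r'$, with $a_q(r,r')$ defined. Use $P(Q)=A_Q(A_Q'A_Q)^{-1}A_Q'$. The smallest eigenvalue of $A_S'M(Q)A_S$ is at least the denominator of $a_q(r,r')$, and $\|A_S'M(Q)A_{S'}\|$ is at most its numerator. Hence, as in [3],

$$\|(A_S'M(Q)A_S)^{-1}A_S'M(Q)A_{S'}\|\le a_q(r,r').\tag{12}$$

By monotonicity, $\alpha$ is defined. By (12), any $u$ entries of $v=A_R'w_0$ have norm at most $\alpha\sqrt u$. Apply Lemma 2 with $\ell=u$ and $t=1-\epsilon\ge\alpha$. The vector $\tilde v=(|v|-1+\epsilon)_+$ has fewer than $s$ nonzero entries, and $\|\tilde v\|\le(\alpha\sqrt u-1+\epsilon)_+$.

Let $h$ be as in Lemma 1. Put $Q=T_b\cup\{i\in T_g:\lambda_i<\epsilon\}$ and $F=(Q\cup\Delta)^c$. As in [20], split $F$ into blocks $S_0,S_1,\dots$ of size $s$ (the last may be smaller), in decreasing order of $|h_i|$. Then

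$$\sum_{l\ge1}\|h_{S_l}\|\le X\triangleq\|h_F\|_1/\sqrt s.$$

Multiply $Ah=0$ by $A_{\Delta\cup S_0}'M(Q)$ and use (12). This gives

$$\|h_{\Delta\cup S_0}\|\le aX.\tag{13}$$

Multiplying by $A_Q'$ instead gives

$$\|h_Q\|\le\frac{\theta_{\kappa,u+s}(aX+X)}{1-\delta_\kappa}=bX.\tag{14}$$

Next, $\sum_{T_g}\lambda_i|h_i|\ge\epsilon\|h_{T\setminus Q}\|_1-\nu\|h_Q\|$. Insert this in (10) with $w=w_0$, and add $\epsilon\|h_R\|_1$ to both sides. We get

$$\epsilon\sqrt s\,X=\epsilon\|h_F\|_1\le\sum_R\tilde v_j|h_j|+\nu\|h_Q\|\le\|\tilde v\|\,\|h_{S_0}\|+\nu\|h_Q\|\le(a\|\tilde v\|+b\nu)X.$$

By (5), $X=0$. Then (13) and (14) give $h=0$. $\blacksquare$

### D. Proof of Theorem 2

The constants $C_1,C_2,C_3$ below depend only on the entry distribution. By (F4), for $D=C_1\log m$, with probability at least $1-1/m$ we have $\delta_r\le\sqrt{Dr/n}$ for all $r<n/D$. Put

$$s=\Big\lfloor\frac n{50D}\Big\rfloor,\qquad\kappa=3s,\qquad\bar\alpha=2\sqrt{\frac{2D\bar u}n}+\frac{3D(\bar u+k_b)}n,\qquad\epsilon=3\bar\alpha\sqrt{\frac{|\Delta|}s}.$$

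Note that $k_b\le\sqrt{Kk_b}$. For large $C$, (7) therefore gives $s\ge n/(100D)$, $s\ge(\bar u+k_b)\log(3m)$ and $\bar\alpha\le1/4$.

Since $\delta_{5s}<1/3$, the constants of Theorem 1 satisfy $a\le\delta_{5s}/(1-2\delta_{5s})\le1$ and $b\le1$. Also,

$$a_{k_b}(\bar u,\bar u)\le2\delta_{2\bar u}+3\delta_{\bar u+k_b}^2\le\bar\alpha.$$

Thus $\alpha\le\bar\alpha$, and (12) gives $\nu\le\bar\alpha\sqrt{|\Delta|}$. Both inequalities in (5) follow. Since $k_b+k_v\le s$, it remains to show that fewer than $2s$ indices $i\in U\setminus(T_b\cup\Delta)$ have $|A_i'w_0|<\epsilon$.

Fix a triple $(T_b,\Delta,\mathrm{sgn}(x_\Delta))$ and condition on $A_{T_b\cup\Delta}$. We need only consider values with $\|A_\Delta\|^2\le4/3$, for which $\|w_0\|^2\ge3|\Delta|/4$. The events $|A_i'w_0|<\epsilon$ are conditionally independent. By (F5), each has probability at most $p_0=C_2\bar\alpha\sqrt D$. For large $C$, (7) gives

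$$\frac{Kp_0}{2s}\le C_3\Big(\frac{KD^2\sqrt{\bar u}}{n^{3/2}}+\frac{KD^{5/2}k_b}{n^2}\Big)\le e^{-2}.$$

So $2s$ of these events occur with probability at most $(eKp_0/(2s))^{2s}\le e^{-2s}$. There are at most $(3m)^{u+k_b}\le e^s$ triples, and $e^{-s}\le1/m$. A union bound finishes the proof. $\blacksquare$

### E. Proof of Lemma 3

The assumptions give $\Theta\to0$, $u+k_b=o(L+H)$ and $\ell=o(u)$. Hence $L'\triangleq\ell\log(em/\ell)=o(L)$. There are at most $e^H$ sets $T_b$ and at most $e^{2L}$ sets $J$ with $|J|\le2u$. By (F1) and a union bound, all singular values of all $A_{T_b}$ and $A_J$ are $1+o(1)$.

For disjoint $Q$ and $J$, let $O_J$ be an orthonormal basis of the range of $A_J$. Then $\sqrt nA_Q'O_J$ is a standard Gaussian matrix, and $\|A_Q'A_J\|\le\|A_Q'O_J\|\|A_J\|$.

Apply (F1) to all pairs $(S,\Delta)$ with $\tau^2=2(L+L'+\sqrt L)$. Apply it also to all disjoint pairs $(T_b,J)$ with $\tau^2=2H+6L$. With probability tending to one,

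$$\|A_S'A_\Delta\|\le(1+o(1))\sqrt{\frac{2L}n},\qquad\|P(T_b)A_J\|^2\le(1+o(1))\frac{2H+6L}n=\frac{2H}n+o(\Theta).$$

For unit vectors $c_1,c_2$, polarization gives

$$c_1'A_S'P(T_b)A_\Delta c_2\le\tfrac14\|P(T_b)(A_Sc_1+A_\Delta c_2)\|^2\le\tfrac12\|P(T_b)A_{S\cup\Delta}\|^2\le\frac Hn+o(\Theta).$$

Since $M=I-P(T_b)$, these estimates give (11) and $\|A_\Delta'MA_\Delta-I\|=o(1)$. $\blacksquare$

### F. Proof of Lemma 4

Let $\mathcal C$ be the set of unit vectors $h$ with $h'(q-g)\le0$ for all $q\in\mathcal B$. If the affine space $g+\mathrm{range}(G)$ misses $\mathcal B$, separation gives $h\in\mathcal C\cap\ker G'$. For $h\in\mathcal C$ and $q\in\mathcal B$,

$$\phi\,h'\xi\le h'(g+\phi\xi-q)\le\|g+\phi\xi-q\|.$$

Thus $\mathbb E\sup_{\mathcal C}h'\xi\le\omega$, and (F2) applies. $\blacksquare$

### G. Proof of Lemma 5

By rotation invariance, take $v$ to be the first coordinate vector. Write $G=[G_1\ \bar G]$, and put $c=(1+\gamma)\pi d/(\sqrt3N)$ and $f=cG_1-|g|$. By linear programming duality, it suffices to show that $Gz\le|g|$ implies $z_1\le c$.

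Suppose this fails. Scaling a violating $z$ toward zero gives a vector $z^0$ with $f+\bar Gz^0\le0$. Dividing by $1+\|z^0\|$ shows that

$$\min_{\|z\|\le1}\ \max_{p\ge0,\ \|p\|=1}\ \big[p'\bar Gz+(1-\|z\|)f'p\big]\le0.$$

Apply (F3) conditionally on $f$. The auxiliary value $\Phi_0$ is positive as soon as some $p\ge0$ satisfies

$$\xi'p>\|\zeta\|\,\|p\|\qquad\text{and}\qquad f'p>0,\tag{15}$$

where $\zeta\in\mathbb R^{d-1}$. It is therefore enough to establish (15) with probability tending to one.

Fix $\chi\in(1,\sqrt3)$. Put $\phi=\chi c$, $\tau=\sqrt{\phi^2-c^2}$ and $p=(f+\tau\xi)_+$. Then $p_i=(\phi Y_i-|g_i|)_+$, where $Y_i$ is standard normal and independent of $g_i$. The density of $|g_i|$ is at most $\sqrt{2/\pi}$ and tends to this value at zero. Since $\phi\to0$, dominated convergence gives

$$\mathbb P(p_i>0)\sim\phi\sqrt{\tfrac2\pi}\,\mathbb EY_+=\frac\phi\pi,\qquad\mathbb Ep_i^2\sim\phi^3\sqrt{\tfrac2\pi}\,\frac{\mathbb EY_+^3}3=\frac{2\phi^3}{3\pi}.$$

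Gaussian integration by parts gives $\mathbb E\xi_ip_i=\tau\mathbb P(p_i>0)$. The density bound also gives $\mathbb Ep_i^4=O(\phi^5)$ and $\mathbb E\xi_i^2p_i^2=O(\phi^3)$. As $N\phi\asymp d\to\infty$, Chebyshev's inequality yields, in probability,

$$\|p\|^2\sim\frac{2N\phi^3}{3\pi},\qquad\xi'p\sim\frac{N\tau\phi}\pi.$$

Consequently,

$$f'p=\|p\|^2-\tau\xi'p\sim\frac{N\phi c^2}\pi\Big(1-\frac{\chi^2}3\Big)>0,\qquad\frac{(\xi'p)^2}{\|p\|^2}\sim(1+\gamma)\frac{\sqrt3(\chi^2-1)}{2\chi}\,d.$$

For $\chi$ close to $\sqrt3$, the last coefficient of $d$ exceeds one. Since $\|\zeta\|^2\sim d$, (15) follows. $\blacksquare$

### H. Proof of Theorem 3, Part 1

The left side of (8) decreases in $n_*$, and the right side increases. Fix any $c>0$. At $cK$ the left side tends to zero and the right side stays bounded away from zero. At $c(L+H)$ the reverse holds. Hence $L+H=o(n_*)$ and $n_*=o(K)$.

Let $n\ge(1+\eta)n_*$ and $\phi=\pi n_*/K\to0$. Fix $\gamma>0$ so small that

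$$(1+\eta)^{-1/2}<1-\gamma,\qquad\frac13+\frac2{3(1+\eta)}\le1-3\gamma.$$

*The certificate.* Fix a triple $(T_b,\Delta,\mathrm{sgn}(x_\Delta))$. There are at most $2^ue^{L+H}=e^{o(n)}$ triples. Condition on $A_{T_b\cup\Delta}$, and put $F=(T_b\cup\Delta)^c$. Let the $d\sim n$ columns of $O$ be an orthonormal basis of $\mathrm{range}(A_{T_b\cup\Delta})^\perp$. Define

$$t=\frac{\sqrt n}{\|w_0\|},\qquad g=tA_F'w_0,\qquad G=\sqrt nA_F'O.$$

Since $O'w_0=0$, $g$ and $G$ are independent and standard Gaussian. Let

$$\mathcal B=\{q\in\mathbb R^F:\ \|q\|_\infty<t,\ \ q_ig_i>0\text{ for all }i\in U\cap F\}.$$

If $g+Gz\in\mathcal B$, then $w=w_0+\|w_0\|Oz$ satisfies $A_F'w=(g+Gz)/t$. By Lemma 1, this single $w$ proves recovery of every aligned instance with the given triple and with $T\subseteq U$.

*Three estimates.* By Lemma 3, $\|w_0\|^2=(1+o(1))|\Delta|$, and $\|g_S\|\le(1+o(1))\sqrt n\,\Theta(n)$ for $|S|\le\ell$. Put $t_1=(1-\gamma)\sqrt{n/u}$. Then eventually

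$$t\ge t_1+\tfrac\gamma2\sqrt{n/u}.\tag{16}$$

Lemma 2 applies at level $t_1$, because $t_1\sqrt\ell\ge(1-\gamma)\sqrt{n\Theta(n)}$ and $\Theta(n)\to0$. Using $\Theta(n)\le(1+\eta)^{-1/2}\Theta(n_*)$ and (8), we obtain

$$\|(|g|-t_1)_+\|\le\sqrt n\,\big(\Theta(n_*)-u^{-1/2}\big)=\phi\sqrt{n/3}.\tag{17}$$

For $r\ge0$, let $\psi(r)=\mathbb E(Y-r)_+^2\le1/2$, with $Y$ standard normal. Since $\int_0^\infty\psi=\frac13\sqrt{2/\pi}$, we have $\mathbb E\psi(|g_i|/\phi)\le2\phi/(3\pi)$. By Bernstein's inequality, except with probability $e^{-c_\gamma n}$ for some $c_\gamma>0$,

$$\sum_{i\in U\cap F}\psi(|g_i|/\phi)\le\tfrac23n_*+\gamma n.\tag{18}$$

So (16)–(18) hold for all triples with probability tending to one. For each triple, they depend only on $A_{T_b\cup\Delta}$ and $g$, and not on $G$.

*The distance bound.* Condition on $A_{T_b\cup\Delta}$ and $g$, and suppose that (16)–(18) hold. Coordinate by coordinate,

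$$\mathbb E\,\mathrm{dist}^2(g+\phi\xi,\mathcal B)\le\mathbb E\|(|g+\phi\xi|-t)_+\|^2+\phi^2\sum_{i\in U\cap F}\psi(|g_i|/\phi).$$

By (16) and $\phi\le1$,

$$(|g+\phi\xi|-t)_+\le(|g|-t_1)_++\phi\big(|\xi|-\tfrac\gamma2\sqrt{n/u}\big)_+.$$

Now $\mathbb E(|Y|-r)_+^2\le e^{-r^2/2}$, and $me^{-\gamma^2n/(8u)}\le u$ eventually because $L=o(n)$. Minkowski's inequality, (17) and (18) therefore give

$$\phi^{-2}\,\mathbb E\,\mathrm{dist}^2(g+\phi\xi,\mathcal B)\le\big(\sqrt{n/3}+\sqrt u\big)^2+\tfrac23n_*+\gamma n\le(1-\gamma)n.$$

By Lemma 4, the certificate exists except with conditional probability $e^{-c'_\gamma n}$, where $c'_\gamma>0$. A union bound over the $e^{o(n)}$ triples completes the proof. $\blacksquare$

### I. Proof of Theorem 3, Part 2

We first choose $\Delta$ and $T_b$ so that some $A_j'w_0$ is as large as (11) permits. We then build a descent direction from the active columns. All estimates below hold with probability tending to one.

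Let $\gamma_0\to0$ so slowly that $\log(1/\gamma_0)$ is negligible compared with both $\log(m/u)$ and $\log(K/\max\{k_b,1\})$. If $K\le m/2$, let $V_1=U^c$. Otherwise let $V_1$ be any fixed set of $\lceil\gamma_0m\rceil$ indices. Put $T=U\setminus V_1$. Split $T$ into fixed sets $V_2$ and $V_3$, with $|V_2|=\lceil\gamma_0K\rceil$ and $|V_3|\sim K$.

We use the following standard fact. If $N/q\to\infty$, the $q$ largest of $N$ independent standard normal variables all exceed $(1-o(1))\sqrt{2\log(N/q)}$. Indeed, for fixed $c\in(0,1)$, the number above $c\sqrt{2\log(N/q)}$ is binomial, and its mean divided by $q$ tends to infinity.

*Choice of $\Delta$.* Fix $j\in V_1$ and put $v_1=A_j/\|A_j\|$. Let $\Delta$ consist of the $u$ indices of $V_1\setminus\{j\}$ with the largest $A_i'v_1$. Take $\mathrm{sgn}(x_\Delta)=\mathbf 1$, and put $v_2=A_\Delta\mathbf 1/\|A_\Delta\mathbf 1\|$. Lemma 3 gives $\|A_j\|\sim1$, $\|A_\Delta\mathbf 1\|\sim\sqrt u$ and $v_1'v_2=o(1)$. The fact above gives

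$$v_1'v_2\ge(1-o(1))\sqrt{2L/n}.$$

*Choice of $T_b$.* Let $T_b$ consist of the $k_b$ indices of $V_2$ with the largest $A_i'(v_1-v_2)$. Suppose $k_b\ge1$. Since $\|v_1-v_2\|^2\sim2$,

$$\|A_{T_b}'(v_1-v_2)\|^2\ge(4-o(1))H/n.$$

The vectors $v_1+v_2$ and $v_1-v_2$ are orthogonal. Given $A_{V_1}$, the variables $A_i'(v_1+v_2)$ are thus independent of the selection. Hence $\mathbb E\|A_{T_b}'(v_1+v_2)\|^2\le4k_b/n=o(H/n)$. By Markov's inequality and $\|A_{T_b}'A_{T_b}-I\|=o(1)$,

$$-v_1'P(T_b)v_2=\tfrac14\|P(T_b)(v_1-v_2)\|^2-\tfrac14\|P(T_b)(v_1+v_2)\|^2\ge(1-o(1))H/n.$$

This bound is trivial if $k_b=0$. In both cases $v_1'Mv_2\ge(1-o(1))\Theta(n)$. By Lemma 3, $\|(A_\Delta'MA_\Delta)^{-1}\mathbf 1-\mathbf 1\|=o(\sqrt u)$ and $\|A_j'MA_\Delta\|=O(\Theta(n))$. Therefore

$$A_j'w_0\ge(1-o(1))\sqrt u\,\Theta(n).\tag{19}$$

*The instance.* Fix $\rho>0$. Let $x$ equal one on $T\cup\Delta$ and zero elsewhere. Set $\mu_i=x_i$ on $T_b$. On $T\setminus T_b$, set $\mu_i=x_i-\rho\sigma_i$ with $\sigma_i=\mathrm{sgn}(A_i'w_0)$. Almost surely this instance is aligned, with $T_{in}=T_b$.

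*The descent direction.* Condition on the columns in $V_1\cup V_2$, and define $O$ as in Part 1. For $i\in V_3$, put $g_i=\sqrt nA_i'w_0/\|w_0\|$. The rows $\sigma_i\sqrt nA_i'O$ form a standard Gaussian matrix independent of $g$.

Apply Lemma 5 with $v=O'A_j/\|O'A_j\|$ and a small fixed $\gamma$. Put $q=\sqrt n\,\|O'A_j\|\,p\ge0$. Since $\|w_0\|\sim\sqrt u$ and $\|O'A_j\|\le1+o(1)$,

$$O'\Big(A_j-\sum_{V_3}q_i\sigma_iA_i\Big)=0,\qquad\sum_{V_3}q_i\lambda_i\le(1+\gamma+o(1))\sqrt u\,\frac{\pi n}{\sqrt3K}.\tag{20}$$

Set $h_j=1$ and $h_i=-\sigma_iq_i$ on $V_3$. By the first part of (20), we can choose $h_{T_b\cup\Delta}$ so that $Ah=0$, with all other entries zero. For small $\varepsilon>0$, the vector $x+\varepsilon h$ is feasible, and its cost differs from that of $x$ by $\varepsilon(1+\mathbf 1'h_\Delta)$. Expanding $w_0'Ah=0$ and using (19) and (20),

$$\frac{1+\mathbf 1'h_\Delta}{\sqrt u}=\frac{1-A_j'w_0+\sum_{V_3}q_i\lambda_i}{\sqrt u}\le\frac1{\sqrt u}+(1+\gamma+o(1))\frac{\pi n}{\sqrt3K}-(1-o(1))\Theta(n).$$

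By (8) and $n\le(1-\eta)n_*$, the right side is at most

$$\big(1+\gamma-(1-\eta)^{-1/2}+o(1)\big)\Theta(n_*).$$

This is negative for small $\gamma$. So $x$ is not a minimizer of (1). $\blacksquare$
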